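\documentclass[10pt, a4paper]{scrartcl}

\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[authoryear, round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\qed}{$\Box$}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}

\title{A short proof that thresholding the posterior probability is optimal under rate constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tasche showed that thresholding the posterior class probability at a quantile minimises the expected
misclassification cost under a constraint on the predicted positive rate. We prove all three parts of his theorem at
once by two substitutions in a difference of costs: the class label is replaced by the posterior probability, and the
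posterior probability by the threshold. The only estimate involved is a sign comparison that goes back to Neyman and
Pearson. The same calculation identifies all the minimisers.
\\[1ex]
\textsc{Keywords:} Cost-sensitive classification, mass constraint, precision at the top, recall at the top, thresholding.
\end{abstract}


\section{Introduction}
\label{se:intro}

A search engine can display only a few of the documents it has examined, and a screening programme can follow up only
some of its participants. In both situations a binary classifier is needed whose proportion of positive predictions is
restricted in advance. The usual performance measures are then `precision at the top', the share of positive
instances among those selected, and `recall at the top', the share of selected instances among the positive ones.

\citet[Proposition~1]{CV} proved that, for a prescribed proportion of positive predictions, the error probability is
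smallest if one selects the instances with the largest posterior probability of being positive.
\citet[Theorem~2.4]{Tasche} extended this result to arbitrary misclassification costs, to posterior probabilities whose
distribution has atoms, and to one-sided constraints. His proof expands the cost of a competing classifier into four
terms, two of which involve products of the competitor with the optimal classifier. These two terms are estimated
separately, and the resulting bound is then examined in three cases. We know of no other written proof of the full
theorem.

Several neighbouring results are known. The equality constraint is covered by the bathtub principle
\citep[Theorem~1.14]{LiebLoss}. Upper bounds on the selected proportion, or on a budget, are treated by \citet{Luedtke} and
\citet{Sun} for the allocation of treatments, and by \citet{Fraiman} for the maximisation of recall. Tasche's theorem can
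also be deduced from the generalised Neyman-Pearson lemma \citep[Theorem~3.6.1]{LehmannRomano}. This moves the work into
the lemma, which has to be set up once for each direction of the constraint because it requires non-negative
multipliers. A recent proof of the ordinary Neyman-Pearson lemma by \citet{Tabri} proceeds through a matching problem and
its dual.

In this note we prove Tasche's theorem (Theorem~\ref{th:main} below) directly from the definitions. The proof is simpler
in three respects:
\begin{itemize}
\item Nothing is decomposed. We follow a single expectation, the difference of two costs, and never need the value of
either cost.
\item There is one pointwise estimate, and no optimality result is quoted.
\item The three parts of the theorem are read off from the sign of one product.
\end{itemize}
The estimate itself is not new. It is the comparison of a threshold rule with a competitor which underlies the lemma of
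\citet{NP}. The closest use of it known to us is the proof of Theorem~1 of \citet{Sun}, for a budget that is bounded from
above. We do not claim a new principle, or a shortening of that classical step. Our contribution is to reduce the
optimality proof for the whole theorem to one application of it.

The remaining sections have the following contents:
\begin{itemize}
\item Section~\ref{se:main} gives the setting, the theorem and its proof, followed by some comments.
\item Section~\ref{se:top} draws the consequences for precision and recall.
\item Section~\ref{se:binormal} makes the optimal classifier explicit in the binormal model.
\item Section~\ref{se:concl} sums up.
\end{itemize}


\section{Minimisation of the expected cost under a rate constraint}
\label{se:main}

We adopt the setting and the terminology of \citet{Tasche}.

\begin{assumption}\label{as:setting}\
\begin{itemize}
\item $(\Omega, \mathcal{A}, \Pb)$ is a probability space, which models the random draw of an instance.
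\item $A\in\mathcal{A}$, with $0<\Pb[A]<1$, is the event that the instance is positive.
\item $\mathcal{H}\subset\mathcal{A}$, with $A\notin\mathcal{H}$, is a $\sigma$-field. It represents the information
carried by the features.
\end{itemize}
\end{assumption}

\begin{definition}\label{de:rdc}
A \emph{randomised decision classifier (RDC)} is an $\mathcal{H}$-measurable map $H:\Omega\to[0,1]$. Its
\emph{predicted positive rate} is $\E[H]$.
\end{definition}
The value of $H$ is the probability with which the instance is declared positive. If a missed positive costs $a$ and a
false alarm costs $b$, then the \emph{expected misclassification cost} of $H$ is
\begin{equation}\label{eq:cost}
L_{a,b}(H)\ =\ a\,\E[(1-H)\,\one_A] + b\,\E[H\,\one_{A^c}].
\end{equation}

\begin{definition}\label{de:quant}
For $0<\beta<1$, a real number $z$ is called a \emph{$\beta$-quantile} of a random variable $Z$ if
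$\Pb[Z<z]\le\beta\le\Pb[Z\le z]$.
\end{definition}

We write $\eta=\Pb[A\,|\,\mathcal{H}]$ for the posterior probability of the positive class. Thus $\eta$ is
$\mathcal{H}$-measurable, takes values in $[0,1]$, and satisfies
\begin{equation}\label{eq:posterior}
\E[\one_A\,Z]\ =\ \E[\eta\,Z]\qquad\text{for all bounded $\mathcal{H}$-measurable $Z$.}
\end{equation}

\begin{theorem}[Tasche]\label{th:main}
Let Assumption~\ref{as:setting} hold, let $a,b\ge0$ with $a+b>0$, and put $c=\frac{b}{a+b}$. Let $0<\alpha<1$, let $q$ be
any $(1-\alpha)$-quantile of $\eta$, and put
\begin{equation}\label{eq:Hq}
H_q\ =\ \one_{\{\eta>q\}}+\gamma\,\one_{\{\eta=q\}},\qquad
\gamma\ =\ \frac{\alpha-\Pb[\eta>q]}{\Pb[\eta=q]},
\end{equation}
with $\gamma=0$ if $\Pb[\eta=q]=0$. Then $H_q$ is an RDC with $\E[H_q]=\alpha$, and it minimises $L_{a,b}$
\begin{itemize}
\item[(i)] among all RDCs $H$ with $\E[H]\ge\alpha$, if $q<c$;
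\item[(ii)] among all RDCs $H$ with $\E[H]\le\alpha$, if $q>c$;
\item[(iii)] among all RDCs, if $q=c$.
\end{itemize}
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{th:main}.}
The quantile property says that $0\le\alpha-\Pb[\eta>q]\le\Pb[\eta=q]$. Hence $0\le\gamma\le1$, and $H_q$ is an RDC with
$\E[H_q]=\alpha$.

Let $H$ be any RDC and put $D=H_q-H$. Then $\eta\,D\ge q\,D$, because $D=1-H\ge0$ where $\eta>q$, and $D=-H\le0$ where
$\eta<q$. Since $a\,\one_A-b\,\one_{A^c}=(a+b)\,(\one_A-c)$, we obtain from \eqref{eq:cost} and \eqref{eq:posterior} that
\begin{equation}\label{eq:chain}
\frac{L_{a,b}(H)-L_{a,b}(H_q)}{a+b}\ =\ \E[(\one_A-c)\,D]\ =\ \E[(\eta-c)\,D]\ \ge\ (q-c)\,\E[D].
\end{equation}
The right-hand side is $(q-c)\,(\alpha-\E[H])$, which is non-negative in each of (i), (ii) and (iii).\hfill\qed

\medskip
The following comments are not needed for the proof. They record what else can be seen from \eqref{eq:chain}.

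\begin{remark}\label{rm:comments}\upshape\
\begin{itemize}
\item[(i)] The gap in the inequality of \eqref{eq:chain} is the expectation of $(\eta-q)\,D=|\eta-q|\,|D|$. So every RDC
$H$ satisfies
\begin{equation}\label{eq:excess}
\frac{L_{a,b}(H)-L_{a,b}(H_q)}{a+b}\ =\ \E\bigl[|\eta-q|\,|H-H_q|\bigr]+(q-c)\,(\alpha-\E[H]).
\end{equation}
For $a=b=1$ and $\{0,1\}$-valued classifiers of rate $\alpha$, this is the excess risk formula of
\citet[Proposition~1]{CV}.

\item[(ii)] For a competitor $H$ admitted by Theorem~\ref{th:main}, both terms on the right of \eqref{eq:excess} are
non-negative. Hence $H$ is a minimiser if and only if $H=H_q$ almost surely on $\{\eta\ne q\}$ and, in the case $q\ne c$,
also $\E[H]=\alpha$. In particular, the minimiser is almost surely unique if $\Pb[\eta=q]=0$.

\item[(iii)] \citet{Tasche} writes the conclusions in the form `$H_q=\arg\min$'. As in his Remark~2.5~(i), this means that
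$H_q$ attains the minimum. Uniqueness can fail in each of the three parts. To see this, let $A$ and $B$ be independent
events of probability $1/2$, let $\mathcal{H}$ be generated by $B$, and let $\alpha=1/2$. Then $\eta=q=H_q=1/2$, and
$\one_B$ has the same rate and the same cost as $H_q$ for all $a$ and $b$.

\item[(iv)] The inequality in \eqref{eq:chain} is equivalent to $\E[(\eta-q)\,D]\ge0$, and this is itself a special case of
the theorem. Indeed, $0\le q\le1$ because $\Pb[\eta\le q]\ge1-\alpha>0$ and $\Pb[\eta\ge q]\ge\alpha>0$. So we may choose
the costs $a=1-q$ and $b=q$, for which statement (iii) says exactly that $\E[(\eta-q)\,D]\ge0$. Every proof of
Theorem~\ref{th:main} therefore establishes, at least implicitly, the one estimate made in \eqref{eq:chain}.
\end{itemize}
\end{remark}


\section{Consequences for precision and recall at the top}
\label{se:top}

For an RDC $H$, with $\E[H]>0$ in the case of precision, let
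\begin{equation*}
\text{recall}(H)\ =\ \frac{\E[H\,\one_A]}{\Pb[A]},\qquad
\text{precision}(H)\ =\ \frac{\E[H\,\one_A]}{\E[H]}.
\end{equation*}
With $a=1$ and $b=0$, the calculation \eqref{eq:chain} shows for every RDC $H$ that
\begin{equation}\label{eq:hits}
\E[H\,\one_A]\ \le\ \E[H_q\,\one_A]+q\,(\E[H]-\alpha).
\end{equation}
This bound settles both maximisation problems:
\begin{itemize}
\item As $q\ge0$, the classifier $H_q$ maximises recall subject to $\E[H]\le\alpha$.
\item Let $\pi=\text{precision}(H_q)$, so that $\E[H_q\,\one_A]=\pi\,\alpha$. The choice $H=0$ in \eqref{eq:hits} gives
$q\le\pi$. For $\E[H]\ge\alpha$, the right-hand side of \eqref{eq:hits} is therefore at most $\pi\,\E[H]$. Hence $H_q$
maximises precision subject to $\E[H]\ge\alpha$.
\end{itemize}
In particular, $H_q$ maximises both measures subject to $\E[H]=\alpha$, which is the conclusion of
\citet[Section~3]{Tasche}.


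\section{The binormal example}
\label{se:binormal}

Following \citet[Section~4]{Tasche}, let $\Pb[A]=p$ and let $\mathcal{H}$ be generated by a real-valued feature $X$. Suppose
that $X$ has distribution $\mathcal{N}(\nu,\sigma^2)$ given $A$ and $\mathcal{N}(\mu,\sigma^2)$ given $A^c$, where
$\mu<\nu$ and $\sigma>0$. Bayes' formula gives $\eta=f(X)$ with the strictly increasing function
\begin{equation*}
f(x)\ =\ \left(1+\frac{1-p}{p}\,\exp\Bigl(-\frac{\nu-\mu}{\sigma^2}\,\Bigl(x-\frac{\mu+\nu}{2}\Bigr)\Bigr)\right)^{-1}.
\end{equation*}
Consequently $q=f(x_\alpha)$ and $H_q=\one_{\{X>x_\alpha\}}$, where $x_\alpha$ is the unique solution of\footnote{%
Here $\Phi$ is the standard normal distribution function. The corresponding equation in \citet[Section~4]{Tasche} has
$\alpha$ in place of $1-\alpha$, and thus yields the classifier with predicted positive rate $1-\alpha$.}
\begin{equation*}
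p\,\Phi\Bigl(\frac{x_\alpha-\nu}{\sigma}\Bigr)+(1-p)\,\Phi\Bigl(\frac{x_\alpha-\mu}{\sigma}\Bigr)\ =\ 1-\alpha.
\end{equation*}
Since $\Pb[\eta=q]=0$, Remark~\ref{rm:comments}~(ii) shows that there is no other minimiser, up to null sets. For
$p=\alpha=1/2$, for example, we have $x_\alpha=(\mu+\nu)/2$ and $q=1/2$. Parts (i), (ii) and (iii) of
Theorem~\ref{th:main} then apply to $a<b$, $a>b$ and $a=b$ respectively.


\section{Conclusions}
\label{se:concl}

The cost advantage of a threshold classifier over a competitor stays the same when the class label is replaced by the
posterior probability. It does not increase when the posterior probability is replaced by the threshold. What remains is
a positive multiple of $(q-c)\,(\alpha-\E[H])$, and the three parts of Tasche's theorem list the conditions under which
this product is non-negative. Atoms, non-unique quantiles and unequal costs need no separate treatment in this comparison.


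\end{document}
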